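# A Short Proof of the Minimax Rates for Large Covariance Matrices under the $\ell_1$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai and Zhou (2012) determined the minimax rates for estimating sparse and bandable covariance matrices under the matrix $\ell_1$ norm. Their proof consists of three lower bound arguments and two upper bound arguments, each with its own tools. We derive the same theorem from one lower bound and one upper bound.

For the lower bound, we plant random signs in one column and apply Jensen's inequality to the number of signs an estimator recovers. The upper bound is a deterministic comparison followed by a maximal inequality over sign vectors. The proof is self-contained and nonasymptotic. It uses no mixture affinities, packing sets or random matrix theory.

*Key words and phrases:* Banding, covariance matrix, $\ell_1$ norm, minimax lower bound, sparsity, spread distribution.

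## 1. Introduction

A covariance matrix whose dimension exceeds the sample size can be estimated accurately only under structural assumptions. Two standard ones are sparsity and decay away from the diagonal. They lead to the thresholding estimators of Bickel and Levina (2008b) and El Karoui (2008), the banding estimator of Bickel and Levina (2008a), and the tapering estimator of Cai, Zhang and Zhou (2010); see Cai, Ren and Zhou (2016) for a survey. Cai and Zhou (2012) found the optimal rates for both structures under the norm $\|A\|_1=\max_j\sum_i|a_{ij}|$. This paper gives a simpler proof of their main theorem.

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. vectors in $\mathbb R^p$ with unknown mean and covariance matrix $\Sigma=(\sigma_{ij})$. Write $|\sigma_{[1]j}|\ge\dots\ge|\sigma_{[p]j}|$ for the ordered magnitudes in column $j$. For $0\le q<1$ and $\alpha,\rho,M>0$, the three parameter spaces are

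$$\mathcal G_q(\rho,c_{n,p})=\Big\{\Sigma:\ |\sigma_{[r]j}|^q\le \frac{c_{n,p}}r\ \text{ for all } r,j,\quad \max_i\sigma_{ii}\le\rho\Big\},\tag{1.1}$$

$$\mathcal F_\alpha(\rho,M)=\Big\{\Sigma:\ \sum_{i:|i-j|>r}|\sigma_{ij}|\le Mr^{-\alpha}\ \text{ for all } r\ge1\text{ and all } j,\quad \max_i\sigma_{ii}\le\rho\Big\},\tag{1.2}$$

$$\mathcal H_\alpha(\rho,M)=\Big\{\Sigma:\ |\sigma_{ij}|\le M|i-j|^{-\alpha-1}\ \text{ for all } i\ne j,\quad \max_i\sigma_{ii}\le\rho\Big\},\tag{1.3}$$

with the convention $0^0=0$. For such a space $\mathcal A$, let $\mathcal P(\mathcal A)$ consist of the distributions with $\Sigma\in\mathcal A$ and

$$\mathbb P\{|u^T(\mathbf X_1-\mathbb E\mathbf X_1)|>t\}\le e^{-t^2/(2\rho)}\qquad\text{for all } t>0,\ \|u\|_2=1.\tag{1.4}$$

The minimax risk is $R(\mathcal A)=\inf_{\hat\Sigma}\sup_{\mathcal P(\mathcal A)}\mathbb E\|\hat\Sigma-\Sigma\|_1^2$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $q,\alpha,\rho,M$.

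**Theorem 1** (Cai and Zhou (2012))**.** *Let $n\ge2$ and $\log p\le n$. If $p\ge n$ and $1\le c_{n,p}\le M(n/\log p)^{(1-q)/2}$, then*

$$R\big(\mathcal G_q(\rho,c_{n,p})\big)\asymp c_{n,p}^2\Big(\frac{\log p}n\Big)^{1-q}.\tag{1.5}$$

*For $\mathcal A=\mathcal F_\alpha(\rho,M)$ or $\mathcal H_\alpha(\rho,M)$, with no lower bound on $p$,*

$$R(\mathcal A)\asymp\min\Big\{n^{-\alpha/(\alpha+1)}+\Big(\frac{\log p}n\Big)^{2\alpha/(2\alpha+1)},\ \frac{p^2}n\Big\}.\tag{1.6}$$

These hypotheses are slightly weaker than the original ones. For (1.5), Cai and Zhou require $p\ge n^\nu$ with $\nu>1$, a condition already relaxed by Rigollet and Tsybakov (2012). For (1.6), their upper bound assumes $\log p=o(n)$. Remark 1 below shows that (1.6) holds exactly when $\log p=O(n)$.

The original lower bounds use three families of matrices, each perturbing one row and column of the identity. They are analyzed by Le Cam's method, Assouad's lemma and Fano's lemma, respectively. Rigollet and Tsybakov (2012) gave another proof of the sparse lower bound, based on a Fano-type theorem and a packing lemma for sparse vectors. These are the closest earlier proofs known to us. We keep the one-column perturbation, but choose its column, support and signs at random together. A single calculation then gives all three lower bounds.

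The ingredients of that calculation have precedents. Its Jensen step is the Donsker–Varadhan inequality, which Zhang (2006) used to bound Bayes risks; see also Chen, Guntuboyina and Zhang (2016). Duchi and Wainwright (2013) avoided packings for sparse means by using a uniform prior on signed supports. The condition we impose on the prior is the *spread* condition of combinatorics (Talagrand (2010), Alweiss et al. (2021)). Mossel et al. (2022) used it to control overlaps in a planted model by summing over subsets, and Lee et al. (2025) used a variant for minimax bounds in subgraph recovery. Our observation is that one spread parameter accounts for every term in (1.5) and (1.6).

For the upper bounds, Cai and Zhou analyze thresholding entry by entry, and tapering through the spectral norms of overlapping blocks. We analyze one rule: in each column, keep the heaviest set of entries from a prescribed list of sets. Banding is the case of a list with one member.

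Sections 2 and 3 prove the lower and upper bounds of Theorem 1, and Section 4 compares the proof with earlier ones. The two lemmas we need are proved in Section 5.

## 2. Minimax Lower Bounds under the $\ell_1$ Norm

Fix integers $1\le k\le w\le p$. Choose, uniformly at each step,

- a column $j\in\{1,\dots,p-w+1\}$,
- a set $J$ of $k$ rows from the window $\{j,\dots,j+w-1\}$,
- a vector of signs $(\varepsilon_i)_{i\in J}\in\{-1,1\}^J$.

We call the set of triples $S=\{(i,j,\varepsilon_i):i\in J\}$ a *star*. Let $A_S$ be the lower triangular matrix with $\varepsilon_i$ in position $(i,j)$ for $i\in J$ and zeros elsewhere. For $a>0$, put

$$\Sigma_S=s\big\{I_p+a(A_S+A_S^T)\big\},\qquad s=\tfrac12\min\{1,\rho,M\},\qquad \kappa=\frac{2w}k\,(p-w+1)^{1/k}.$$

Note that $\kappa\ge2$.

**Theorem 2.** *Suppose that*

$$ka^2\le\frac1{16}\qquad\text{and}\qquad a^2\le\frac{\log\kappa}{24n}.\tag{2.1}$$

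*Then the eigenvalues of every $\Sigma_S$ lie in $[s/2,3s/2]$, and every estimator based on $n$ observations from $N(0,\Sigma_S)$ satisfies*

$$\max_S\mathbb E_S\|\hat\Sigma-\Sigma_S\|_1^2\ge\Big(\frac{ska}8\Big)^2.$$

The eigenvalue bound shows that all entries of $\Sigma_S$ have magnitude at most $\min\{1,\rho\}$. It also shows that $N(0,\Sigma_S)$ satisfies (1.4), because $\mathbb P\{|N(0,1)|>t\}\le e^{-t^2/2}$. To apply the theorem, we therefore need only check (2.1) and the sparsity or decay constraint.

The proof uses the following bound on how much of a random set can be recovered from data.

**Lemma 1.** *Let $S$ be a random $k$-element subset of a finite set, with*

$$\mathbb P(U\subset S)\le\kappa^{-|U|}\qquad\text{for every set }U.\tag{2.2}$$

*Given $S$, let the data have a positive density $f_S$. Suppose that some positive density $f_0$ satisfies $\int f_S\log(f_S/f_0)\le\delta$ for all $S$. Then every $k$-element set $\hat S$ computed from the data satisfies*

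$$\mathbb E|S\cap\hat S|\le\frac{\delta+k\log2}{\log(1+\kappa)}.$$

**Proof of Theorem 2.** We first verify (2.2). It suffices to consider a set $U$ of $r$ triples contained in some star, where $1\le r\le k$. It prescribes the column, $r$ rows and $r$ signs, so

$$\mathbb P(U\subset S)=\frac{2^{-r}}{p-w+1}\prod_{i=0}^{r-1}\frac{k-i}{w-i}\le\frac1{p-w+1}\Big(\frac k{2w}\Big)^r\le\kappa^{-r}.$$

The Frobenius norm of $a(A_S+A_S^T)$ is at most $2a\sqrt k$, so its eigenvalues satisfy $\sum_i\lambda_i^2\le4ka^2\le1/4$. This proves the first assertion. Let $f_S$ and $f_0$ be the densities of the sample under $N(0,\Sigma_S)$ and $N(0,sI_p)$. Since $\lambda-\log(1+\lambda)\le\lambda^2$ for $\lambda\ge-1/2$,

$$\int f_S\log\frac{f_S}{f_0}=\frac n2\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le2nka^2\le\frac k{12}\log\kappa.$$

Let $\hat S$ be a star $T$ minimizing $\|\hat\Sigma-\Sigma_T\|_1$. Lemma 1 gives

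$$\mathbb E|S\cap\hat S|\le k\Big(\frac1{12}+\frac{\log2}{\log3}\Big)\le\frac{3k}4.$$

Each triple of $S\setminus\hat S$ marks a position where $\Sigma_S$ and $\Sigma_{\hat S}$ differ by at least $sa$. These positions are distinct and lie in one column. Hence

$$2\|\hat\Sigma-\Sigma_S\|_1\ge\|\Sigma_{\hat S}-\Sigma_S\|_1\ge sa\,(k-|S\cap\hat S|).$$

Averaging over $S$ and the data gives $\mathbb E\|\hat\Sigma-\Sigma_S\|_1\ge ska/8$. The Cauchy–Schwarz inequality completes the proof. $\square$

### 2.1. Lower bound over $\mathcal P(\mathcal G_q(\rho,c_{n,p}))$

Put $\tau=\sqrt{(\log p)/n}$ and $d=c_{n,p}\tau^{-q}$. The rate in (1.5) is $(d\tau)^2$, and the hypotheses give

$$\tau\le1,\qquad 1\le d\le M/\tau\le2M\sqrt p.\tag{2.3}$$

If $d<2$, take $k=w=1$. Otherwise take $k=\lfloor\min\{d-1,\sqrt p\}\rfloor$ and $w=p$. In both cases $k\le d$, $k\asymp d$ and $\kappa=2p/k\ge\sqrt p$. The choice $a=\tau/(7\sqrt{1+M})$ satisfies (2.1), because $k\tau^2\le M$ and $(\log\kappa)/(24n)\ge\tau^2/48$.

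It remains to check (1.1) for $\Sigma_S$. The constraint for $r=1$ holds because $c_{n,p}\ge1$. If $d<2$, then $\Sigma_S$ is diagonal and nothing more is needed. If $d\ge2$, each column has at most $k$ nonzero off-diagonal entries, all of magnitude at most $\tau$. Thus $\sigma_{[r]j}=0$ for $r>k+1$, while for $2\le r\le k+1\le d$,

$$|\sigma_{[r]j}|^q\le\tau^q=c_{n,p}/d\le c_{n,p}/r.$$

Theorem 2 now gives $R(\mathcal G_q(\rho,c_{n,p}))\gtrsim(ka)^2\asymp(d\tau)^2$.

### 2.2. Lower bounds over $\mathcal P(\mathcal F_\alpha(\rho,M))$ and $\mathcal P(\mathcal H_\alpha(\rho,M))$

Denote the right side of (1.6) by $\psi$, and put

$$\phi(t)=\frac{t^2+t\log p}n,\qquad x=\min\Big\{n^{1/(2\alpha+2)},\Big(\frac n{\log p}\Big)^{1/(2\alpha+1)}\Big\},\qquad k=\lfloor\min\{x,p\}\rfloor,\tag{2.4}$$

where $n/\log 1=\infty$. Since $\log p\le n$, we have $k\ge1$. Both terms of $\phi(x)$ are at most $x^{-2\alpha}$, and one of them equals it, so $x^{-2\alpha}\le\phi(x)\le2x^{-2\alpha}$. Also $\phi(p)\asymp p^2/n$ and $\psi\asymp\min\{x^{-2\alpha},p^2/n\}$. Rounding down changes $\min\{x,p\}$ by at most a factor of two. Therefore

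$$\phi(k)\asymp\psi,\qquad\phi(k)\le2k^{-2\alpha},\qquad\text{and}\qquad k^{-2\alpha}\lesssim\psi\ \text{ if }k<p.\tag{2.5}$$

Take $w=k$ and $a^2=\phi(k)/(72k^2)$. Then $\kappa^k=2^k(p-k+1)\ge\max\{2^k,p\}$, so $k+\log p\le3k\log\kappa$. This is the second condition in (2.1). The first holds because $a\le k^{-\alpha-1}/6$ by (2.5).

Each column of $\Sigma_S$ has at most $k$ nonzero off-diagonal entries. They lie at distance less than $k$ from the diagonal and have magnitude $sa\le Mk^{-\alpha-1}$. Thus $\Sigma_S$ belongs to both $\mathcal F_\alpha(\rho,M)$ and $\mathcal H_\alpha(\rho,M)$. For either space, Theorem 2 gives $R(\mathcal A)\gtrsim(ka)^2\asymp\psi$.

**Remark 1.** If $\log p>n$, both of these minimax risks are of order one. The lower bound is Theorem 2 with $k=w=1$ and $a=1/5$. The upper bound is attained by $\hat\Sigma=0$, since $\|\Sigma\|_1\le3\rho+M$ on $\mathcal F_\alpha(\rho,M)$ and $\mathcal H_\alpha(\rho,M)\subset\mathcal F_\alpha(\rho,2M/\alpha)$. Thus (1.6) extends to $\log p=O(n)$, and it fails when $(\log p)/n$ is unbounded.

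## 3. Optimal Estimation under the $\ell_1$ Norm

We remove the unknown mean by differencing. With $n'=\lfloor n/2\rfloor$, let

$$\mathbf Y_l=\frac{\mathbf X_{2l}-\mathbf X_{2l-1}}{\sqrt2},\qquad\Sigma^*=(\sigma^*_{ij})=\frac1{n'}\sum_{l=1}^{n'}\mathbf Y_l\mathbf Y_l^T.$$

The $\mathbf Y_l$ are i.i.d. with mean zero and covariance matrix $\Sigma$.

Fix positive integers $m$ and $L$. For each column $j$, let $\mathcal J_j$ be a nonempty list of at most $L$ subsets of $\{1,\dots,p\}$, each with at most $m$ elements. Define $\hat\Sigma=(\hat\sigma_{ij})$ by

$$\hat J_j\in\arg\max_{J\in\mathcal J_j}\sum_{i\in J}|\sigma^*_{ij}|,\qquad\hat\sigma_{ij}=\sigma^*_{ij}\,\mathbf 1\{i\in\hat J_j\}.\tag{3.1}$$

If a symmetric positive semidefinite estimate is wanted, one can replace $\hat\Sigma$ by a nearest such matrix in $\|\cdot\|_1$. This at most doubles the error.

**Theorem 3.** *Let $h=m+\log(pL)$ and $b=\max_j\min_{J\in\mathcal J_j}\sum_{i\notin J}|\sigma_{ij}|$. Under (1.4), the estimator (3.1) satisfies*

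$$\mathbb E\|\hat\Sigma-\Sigma\|_1^2\lesssim\frac{mh}n\Big(1+\frac hn\Big)+b^2.\tag{3.2}$$

The only probabilistic input is a standard maximal inequality of Bernstein type; compare Boucheron, Lugosi and Massart (2013, Chap. 2).

**Lemma 2.** *Let $u_1,v_1,\dots,u_N,v_N$ be fixed vectors of Euclidean norm at most one, and let $\eta=\log(2eN)$. Under (1.4),*

$$\mathbb E\max_{i\le N}\big\{u_i^T(\Sigma^*-\Sigma)v_i\big\}^2\lesssim\frac\eta n\Big(1+\frac\eta n\Big).$$

**Proof of Theorem 3.** We use the usual comparison between an empirical maximizer and a fixed competitor. Let

$$D=\max_j\max_{J\in\mathcal J_j}\sum_{i\in J}|\sigma^*_{ij}-\sigma_{ij}|.$$

For every $J\in\mathcal J_j$,

$$\sum_{i\in J}|\sigma_{ij}|\le\sum_{i\in J}|\sigma^*_{ij}|+D\le\sum_{i\in\hat J_j}|\sigma^*_{ij}|+D\le\sum_{i\in\hat J_j}|\sigma_{ij}|+2D.$$

Passing to complements gives $\sum_{i\notin\hat J_j}|\sigma_{ij}|\le b+2D$. The retained entries contribute an error of at most $D$, so

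$$\|\hat\Sigma-\Sigma\|_1\le3D+b.$$

Now $D$ is the maximum of $u^T(\Sigma^*-\Sigma)e_j$ over at most $N=pL2^m$ pairs. Here $e_j$ is a coordinate vector, and $u$ has entries $\pm1$ on some $J\in\mathcal J_j$ and zeros elsewhere. Since $\|u\|_2\le\sqrt m$ and $\log(2eN)\le3h$, Lemma 2 gives $\mathbb ED^2\lesssim(mh/n)(1+h/n)$. $\square$

### 3.1. Optimal estimation over $\mathcal P(\mathcal G_q(\rho,c_{n,p}))$

With $d$ and $\tau$ as in Section 2.1, let $m=\min\{\lceil d\rceil,p\}$ and let $\mathcal J_j$ list all $m$-element sets. The estimator then keeps the $m$ entries of largest magnitude in each column. Since $L\le p^m$, (2.3) gives $h/n\lesssim d\tau^2\le M$. The first term in (3.2) is therefore $\lesssim(d\tau)^2$.

If $q=0$ or $m=p$, then $b=0$. Otherwise $m\ge d$ and $|\sigma_{[r]j}|\le\tau(d/r)^{1/q}$, so

$$b\le\tau\sum_{r>m}(d/r)^{1/q}\le\tau\int_d^\infty(d/t)^{1/q}\,\mathrm dt=\frac q{1-q}\,d\tau.$$

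Hence the risk is $\lesssim(d\tau)^2$. Together with Section 2.1, this proves (1.5).

### 3.2. Optimal estimation over $\mathcal P(\mathcal F_\alpha(\rho,M))$ and $\mathcal P(\mathcal H_\alpha(\rho,M))$

Because $\mathcal H_\alpha(\rho,M)\subset\mathcal F_\alpha(\rho,2M/\alpha)$, it suffices to treat $\mathcal F_\alpha$. With $k$ as in (2.4), let $\mathcal J_j$ consist of the single set $\{i:|i-j|\le k\}$. This is banding, with $L=1$ and $m=2k+1$.

Here $h\lesssim k+\log p\le2n$, so the first term in (3.2) is $\lesssim\phi(k)$. Moreover, $b\le Mk^{-\alpha}$, and $b=0$ if $k=p$. By (2.5), the risk is $\lesssim\psi$. Together with Section 2.2, this proves (1.6) and completes the proof of Theorem 1.

## 4. Discussions

The table lists the five parts of the earlier proof and what replaces each of them.

| Bound | Earlier argument | This paper |
|---|---|---|
| Lower, sparse | Le Cam's method and a mixture $\chi^2$ calculation, or Fano's lemma and a sparse packing | Theorem 2 |
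| Lower, terms $n^{-\alpha/(\alpha+1)}$ and $p^2/n$ | Assouad's lemma and Pinsker's inequality on a second family | Theorem 2 with $w=k$ |
| Lower, term $(\log p/n)^{2\alpha/(2\alpha+1)}$ | Fano's lemma on a third family | The same application |
| Upper, sparse | Case analysis of thresholding, with moment bounds on exceptional events | Theorem 3 with all $m$-sets |
| Upper, bandable | Block decomposition of a taper, and a spectral norm bound for random matrices | Theorem 3 with one set |

Cai and Zhou (2012, Sec. 5) noted that their random matrix bound also yields the optimality of banding. Section 3.2 shows that scalar concentration is enough.

Theorems 2 and 3 match because both count signed subsets of a column. Up to constants, $k\log\kappa$ is the logarithm of the number of stars, and $h$ bounds the logarithm of the number of pairs $(u,e_j)$ that define $D$. In each theorem the rate is the size of the subset, times this logarithm, divided by $n$.

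We allow stars to meet the diagonal so that the construction also covers $p=1$, and $q=0$ with $c_{n,p}<2$. In these cases the parameter space contains only diagonal matrices, and off-diagonal perturbations are unavailable.

Unlike thresholding, the estimator of Section 3.1 uses $q$ and $c_{n,p}$. This does not affect Theorem 1, which concerns the minimax risk over a given class. We have not revisited the further results of Cai and Zhou on their particular estimators or on $\Sigma^{-1}$.

## 5. Proofs of Technical Lemmas

**Proof of Lemma 1.** For a fixed $k$-element set $T$, the binomial theorem and (2.2) give

$$\mathbb E(1+\kappa)^{|S\cap T|}=\sum_{U\subset T}\kappa^{|U|}\,\mathbb P(U\subset S)\le2^k.$$

Write $X$ for the data and $\pi$ for the law of $S$. Applying this bound with $T=\hat S(x)$ for each $x$, we get

$$\mathbb E\Big[(1+\kappa)^{|S\cap\hat S|}\frac{f_0(X)}{f_S(X)}\Big]=\int\sum_S\pi(S)(1+\kappa)^{|S\cap\hat S(x)|}f_0(x)\,\mathrm dx\le2^k.$$

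Jensen's inequality for the logarithm now yields $\log(1+\kappa)\,\mathbb E|S\cap\hat S|-\delta\le k\log2$. $\square$

**Proof of Lemma 2.** Let $u$ and $v$ have norm at most one. Integrating (1.4) gives $\mathbb E\{u^T(\mathbf X_1-\mathbb E\mathbf X_1)\}^{2r}\le(2\rho)^rr!$ for integers $r\ge1$. By Minkowski's inequality, $\mathbb E(u^T\mathbf Y_1)^{2r}\le(4\rho)^rr!$. By the Cauchy–Schwarz inequality, $W=(u^T\mathbf Y_1)(v^T\mathbf Y_1)/(4\rho)$ then satisfies $\mathbb E|W|^r\le r!$. Hence, for $|t|\le1/2$,

$$\mathbb Ee^{tW}\le1+t\,\mathbb EW+\sum_{r\ge2}|t|^r\le\exp(t\,\mathbb EW+2t^2).$$

Let $Z=\max_i|u_i^T(\Sigma^*-\Sigma)v_i|/(4\rho)$ and $0<t\le1/2$. Using independence and summing over $i$ and both signs, we obtain $\mathbb Ee^{n'tZ}\le2Ne^{2n't^2}$. Since $y_+^2\le e^y$ for all real $y$, the variable $V=n'tZ-\log(2N)-2n't^2$ satisfies $\mathbb EV_+^2\le\mathbb Ee^V\le1$. Therefore

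$$(\mathbb EZ^2)^{1/2}\le\frac{1+\log(2N)+2n't^2}{n't}=\frac\eta{n't}+2t.$$

With $t=\min\{1/2,\sqrt{\eta/n'}\}$, the right side is at most $3\sqrt{\eta/n'}+2\eta/n'$. The lemma follows because $n'\ge n/3$. $\square$
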